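\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Sn}{\widehat{S}_n}
\newcommand{\Hn}{\widehat{\Lambda}_n}
\newcommand{\mn}{\widehat{m}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\pto}{\xrightarrow{p}}

\title{Standard errors of median survival times from Brookmeyer-Crowley intervals:
an elementary proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the recovery of the standard error of a Kaplan-Meier median from a published
confidence interval. McGrath et al.\ showed that the width of the Brookmeyer-Crowley interval,
divided by twice the normal quantile, is consistent for this standard error. However, their
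proof rests on the functional central limit theorem for the Kaplan-Meier process and on an
asymptotic expansion of each confidence limit. In this article, we prove the result under the
same assumptions from laws of large numbers and one application of Chernoff's inequality. The
proof measures the interval by the cumulative hazard that it contains. It uses no weak
convergence, no martingales, and no rate of convergence for the confidence limits. It also
covers intervals built on the log and log-minus-log scales, and it shows that the right tail of
the survival curve does not affect the upper limit in large samples.
\end{abstract}

\section{Introduction}

Meta-analysts who pool median survival times need a standard error from each primary study.
What they usually find is a Kaplan-Meier median \cite{km} together with a confidence interval
of the type introduced by Brookmeyer and Crowley \cite{bc}. McGrath et al.\ \cite{mcgrath}
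studied the rule that divides the width of this interval by $2z_{1-\alpha/2}$, which they called
the \emph{Wald approximation}. Their main theoretical result (Proposition 1 in \cite{mcgrath})
is that this rule is consistent.

However, the proof of this result draws on a considerable amount of theory. It starts from the
weak convergence of the Kaplan-Meier process, obtained by martingale methods, and deduces
stochastic equicontinuity. It then shows that the confidence limits converge at the rate
$n^{-1/2}$ and expands each of them up to an error of $o_p(n^{-1/2})$. Much of this effort goes
into identifying a random shift that is shared by the two limits and has no bearing on the width.

In this work, we give a proof that deals with the width directly. The only fact it needs about
the position of the interval is that both limits tend to the median. The consistency of the
Kaplan-Meier and Greenwood estimators comes out of the same calculation, so the argument
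takes no limit theorem from survival analysis as an input.

\section{Methods}

\subsection{Standard survival estimators} \label{sec: setup}

Our assumptions are those of \cite{mcgrath}. The event times $T_1,\dots,T_n\ge 0$ are i.i.d.\
with density $f$ and survival function $S$. The censoring times $C_1,\dots,C_n$ are i.i.d.\ and
independent of the event times, and their distribution may have atoms. We observe
$Y_k=\min(T_k,C_k)$ and $\delta_k=I(T_k\le C_k)$. Write $\pi(t)=P(Y_1\ge t)$, and let
$\Lambda=-\log S$ be the cumulative hazard. At the median $m$, where $S(m)=1/2$, the density is
assumed to be continuous and positive. We also assume that $\pi(\nu)>0$ for some $\nu>m$.

The observed event times are almost surely distinct, and we list them as $t_1<\dots<t_r$. Let
$R_n(t)=\sum_k I(Y_k\ge t)$ be the number at risk, and put $n_i=R_n(t_i)$. The Kaplan-Meier
estimator and its Greenwood standard error are
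\[
\Sn(t)=\prod_{t_i\le t}\Big(1-\frac1{n_i}\Big),\qquad
s_n(t)=\Sn(t)\sqrt{W_n(t)},\qquad\text{where}\quad W_n(t)=\sum_{t_i\le t}w(n_i).
\]
Here $w(j)=1/\{j(j-1)\}$ for $j\ge2$. We set $w(0)=w(1)=0$, so that $s_n=0$ once the curve has
reached zero. In the notation of \cite{mcgrath}, $s_n=\widehat\sigma_n/\sqrt n$. The estimated
median is $\mn=\inf\{t:\Sn(t)\le1/2\}$.

For $\pi(t)>0$, put
\begin{equation} \label{eq: sigma}
\sigma^2(t)=S^2(t)\int_0^t\frac{d\Lambda}{\pi},\qquad V(m)=\frac{\sigma^2(m)}{f^2(m)}.
\end{equation}
These are the classical formulas for the asymptotic variances of $\sqrt n(\Sn(t)-S(t))$ and
$\sqrt n(\mn-m)$ \cite[Section IV.3]{abgk}. The proof uses only the formulas, and not the
asymptotic normality behind them. Note that $\sigma$ is continuous on $[0,\nu]$ and that
$\sigma(m)>0$.

\subsection{Wald approximation}

\paragraph{Brookmeyer-Crowley intervals}
Fix $\alpha\in(0,1)$ and let $z=z_{1-\alpha/2}$ be the standard normal quantile. The confidence
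limits $L_n$ and $U_n$ are the infimum and supremum of the set of accepted times,
\begin{equation} \label{eq: bc}
\Bn=\big\{t\ge0:\ |\Sn(t)-1/2|\le z\,s_n(t)\big\}.
\end{equation}
We will see that $\Bn$ is nonempty and bounded with probability tending to one, so it does not
matter how the limits are defined otherwise.

\paragraph{Transformed intervals}
When the test is carried out on the scale $g(x)=\log x$ or $g(x)=\log(-\log x)$, the set
(\ref{eq: bc}) is replaced by
\begin{equation} \label{eq: bc g}
\big\{t\ge0:\ 0<\Sn(t)<1,\ |\psi(\Sn(t))|\le z\,s_n(t)\big\},\qquad
\psi(x)=\frac{g(x)-g(1/2)}{g'(x)}.
\end{equation}

\begin{proposition}[McGrath et al.\ \cite{mcgrath}] \label{prop: main}
In the setting of Section \ref{sec: setup}, the limits obtained from (\ref{eq: bc}) or from
(\ref{eq: bc g}) satisfy
\[
\sqrt n\,\frac{U_n-L_n}{2z}\pto\sqrt{V(m)}.
\]
\end{proposition}

The complete proof is in the Supplementary Material below. Write $\Hn=-\log\Sn$, and let
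$a_n\sim b_n$ mean that $a_n=(1+o_p(1))b_n$. The proof consists of the chain
\[
2f(m)(U_n-L_n)\ \sim\ \Lambda(U_n)-\Lambda(L_n)\ \sim\ \Hn(U_n)-\Hn(L_n)\ \sim\
\frac{4z\sigma(m)}{\sqrt n}.
\]
The first link holds because the hazard at $m$ is $2f(m)$, and the last is read off from the
definition of the interval. The middle link is easy because it concerns \emph{relative} error.
The jump of $\Hn$ at $t_i$ is $1/\{n\pi(t_i)\}$ up to a small relative error, and relative errors
do not grow when positive terms are added. What remains is a sum of independent variables.

\begin{remark} \label{rem: tail}
The set $\Bn$ need not be an interval. Suppose that the curve stands at $0.45$ when an event
occurs with two individuals at risk. At that time $\Sn=0.225$ and $s_n\ge0.225/\sqrt2$, so the
time is accepted at the 95\% level however large $n$ is. One must therefore show that such late
acceptances are rare. The proof in \cite{mcgrath} works on $[0,\nu]$ and leaves this step
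implicit. Lemma \ref{lem: tail} supplies it.
\end{remark}

\section{Discussion}

In this article, we obtained the width of the Brookmeyer-Crowley interval without expanding its
endpoints. One elementary lemma (Lemma \ref{lem: cells}) takes the place of the functional
central limit theorem, stochastic equicontinuity, and the cited consistency of Greenwood's
formula. The root-$n$ rate and the two endpoint expansions are no longer needed.

\subsection{Related methods}

Several authors have estimated the standard error of a median from the distance between two
nearby quantiles. For uncensored data, see Siddiqui \cite{siddiqui}, Bloch and Gastwirth
\cite{bloch}, McKean and Schrader \cite{mckean}, and, in meta-analysis, Ozturk and Balakrishnan
\cite{ozturk}. Chakraborti \cite{chakraborti} and Ditzhaus et al.\ \cite[Lemma 1]{ditzhaus}
proved the consistency of estimators of this type under censoring. The estimators in
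\cite{ditzhaus} evaluate the variance only at $\mn$, so the issue in Remark \ref{rem: tail} does
not arise for them. The closest work is \cite{mcgrath}. We take from it both the statement and
the observation that the curve meets the acceptance boundary up to a single jump.

The ingredients of our proof also have precedents. Combining a grid with an exponential
inequality and monotonicity is the device of Bahadur \cite{bahadur}. Lemma \ref{lem: cells} is a
crude relative of the results of Sch\"afer \cite{schafer} and of Deheuvels and Einmahl
\cite{deheuvels} on local increments of the Kaplan-Meier estimator. Lemma \ref{lem: tail} is
related to Wang's theorem \cite{wang} on uniform consistency up to the largest observation. The
expectation computed in that lemma is a case of the compensator formula for counting processes
\cite{abgk}, which we verify directly, and telescoping Greenwood's sum is a familiar step
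(e.g., \cite[Lemma S.2.2]{cui}). Our contribution is to show that these elementary devices
are enough for the whole proposition.

\subsection{Limitations and future work}

Proposition \ref{prop: main} is a first-order statement. It does not describe the bias that
McGrath et al.\ \cite{mcgrath} found in simulations with small samples or heavy censoring, and
it does not concern bootstrap intervals. Tracking the constants in the proof may be a way to
obtain error bounds for finite samples.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proof of Proposition \ref{prop: main}}

\subsection{Preliminaries}

All limits of random quantities are in probability, and ``w.h.p.'' means with probability
tending to one. For $J=(u,v]$, we write $\Lambda(J)=\Lambda(v)-\Lambda(u)$, and likewise for
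$\Hn=-\log\Sn$. By the independence of $T_k$ and $C_k$, wherever $S(t)>0$ we have
\begin{equation} \label{eq: events}
P(\delta_k=1,\ Y_k\in dt)=P(C_k\ge t)f(t)\,dt=\pi(t)\,d\Lambda(t).
\end{equation}
We use Chernoff's inequality in the following form \cite[Theorem 2.3]{mcdiarmid}: if $X$ is a
sum of independent $[0,1]$-valued variables with $EX=\mu>0$, then
$P(|X/\mu-1|>\varepsilon)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon<1$.

\begin{lemma} \label{lem: cells}
Let $b>m$ and $\pi(b)>0$. For each $\varepsilon\in(0,1)$, w.h.p.,
\begin{equation} \label{eq: relative}
|\Hn(J)-\Lambda(J)|\le\varepsilon\big\{\Lambda(J)+n^{-1/2}\big\}
\quad\text{for all } J=(u,v]\subset(0,b].
\end{equation}
Moreover, $\Sn\to S$ and $\sqrt n\,s_n\to\sigma$ uniformly on $[0,b]$.
\end{lemma}

\begin{proof}
By the Glivenko-Cantelli theorem, $R_n/(n\pi)\to1$ uniformly on $[0,b]$. Hence, uniformly over
$t_i\le b$, the jumps of $\Hn$ and of $nW_n$ satisfy
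\begin{equation} \label{eq: jumps}
-\log\Big(1-\frac1{n_i}\Big)\sim\frac1{n\pi(t_i)},\qquad n\,w(n_i)\sim\frac1{n\pi^2(t_i)}.
\end{equation}
All terms are positive, so these relations may be summed over any set of event times in $[0,b]$.

Cut $(0,b]$ into $K=\lceil n^{2/3}\rceil$ consecutive cells $Q$, each with
$\Lambda(Q)=h=\Lambda(b)/K$. The variable $X_Q=\sum_{t_i\in Q}\pi(b)/\pi(t_i)$ is a sum of
independent $[0,1]$-valued contributions, one from each individual. By (\ref{eq: events}), its
mean is $\mu=n\pi(b)h$, which is of order $n^{1/3}$. Since $2Ke^{-\varepsilon^2\mu/3}\to0$ for
every $\varepsilon>0$, Chernoff's inequality and a union bound give $X_Q\sim\mu$ uniformly over
the cells. By (\ref{eq: jumps}), therefore, $\Hn(Q)\sim h$ uniformly over the cells.

Any $J$ consists of whole cells and at most two partial cells. W.h.p., the whole cells
contribute at most $\varepsilon\Lambda(J)$ to the left side of (\ref{eq: relative}), and each
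partial cell contributes at most $2h=o(n^{-1/2})$. This proves (\ref{eq: relative}).

Taking $J=(0,t]$ shows that $\Sn\to S$ uniformly. By (\ref{eq: jumps}), (\ref{eq: events}), and
the law of large numbers, $nW_n(t)\to\int_0^t d\Lambda/\pi$ for each $t\le b$. This convergence
is uniform because $W_n$ is monotone and the limit is continuous. By (\ref{eq: sigma}),
$\sqrt n\,s_n\to\sigma$ uniformly.
\end{proof}

The second lemma is needed only to exclude the late acceptances described in Remark
\ref{rem: tail}.

\begin{lemma} \label{lem: tail}
$\sup_{t\ge0}s_n(t)\to0$.
\end{lemma}

\begin{proof}
The $n_i$ are distinct, so $W_n\le\sum_j w(j)=1$ and $s_n\le\Sn$. Given
$\varepsilon\in(0,1/2)$, choose $b$ with $S(b)=\varepsilon$. We show that
$\sup s_n\le2\varepsilon$ w.h.p. If $\pi(b)>0$, this follows from Lemma \ref{lem: cells}: on
$[0,b]$ we have $s_n\to0$ uniformly, and beyond $b$ we have $s_n\le\Sn(b)\to\varepsilon$.

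If $\pi(b)=0$, no event is observed after $b$, so $\sup s_n^2\le W_n(b)$. Let $R_n^{(k)}$ count
the individuals at risk other than the $k$th. It is independent of $(Y_k,\delta_k)$, so
(\ref{eq: events}) gives
\[
EW_n(b)=\sum_{k=1}^n\int_0^b\pi(t)\,E\,w\big(1+R_n^{(k)}(t)\big)\,d\Lambda(t)
=\int_0^bE\big[R_n(t)\,w(R_n(t))\big]\,d\Lambda(t),
\]
because the $k$th integrand equals $E[I(Y_k\ge t)\,w(R_n(t))]$. Now $0\le jw(j)\le1$, and
$jw(j)\to0$ as $j\to\infty$. For each $t$, either $R_n(t)\to\infty$ or $R_n(t)=0$ almost surely.
Since $\Lambda(b)<\infty$, dominated convergence gives $EW_n(b)\to0$.
\end{proof}

\subsection{Proof} \label{sec: proof}

We treat the set (\ref{eq: bc}) here. Section \ref{sec: transformations} reduces
(\ref{eq: bc g}) to this case.

First, we locate the interval. By Lemma \ref{lem: tail}, $\Sn\to1/2$ uniformly on $\Bn$. For
small $\varepsilon>0$, Lemma \ref{lem: cells} with $b=\nu$ gives
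$\Sn(m-\varepsilon)\to S(m-\varepsilon)>1/2$ and $\Sn(m+\varepsilon)\to S(m+\varepsilon)<1/2$.
As $\Sn$ is monotone, both $\Bn$ and $\mn$ lie within $\varepsilon$ of $m$ w.h.p. On $[0,\nu]$,
the jumps of $\Sn$ are at most $d_n=1/R_n(\nu)=O_p(n^{-1})$. Thus $|\Sn(\mn)-1/2|\le d_n$
w.h.p., whereas $\sqrt n\,s_n(\mn)\to\sigma(m)>0$. It follows that $\mn\in\Bn$ w.h.p., and that
$L_n\to m$ and $U_n\to m$.

Next, we find how far the curve falls across $J_n=(L_n,U_n]$. Since $\Sn$ and $s_n$ are
right-continuous step functions, the test accepts at $L_n$ and just before $U_n$, and it rejects
just before $L_n$ and at $U_n$. As $L_n\le\mn\le U_n$, we have w.h.p.
\begin{align*}
z\,s_n(L_n-)-d_n&\le\Sn(L_n)-1/2\le z\,s_n(L_n),\\
z\,s_n(U_n)&\le1/2-\Sn(U_n)\le z\,s_n(U_n-)+d_n.
\end{align*}
By Lemma \ref{lem: cells}, all four bounds are $\sim z\sigma(m)/\sqrt n$. The logarithm has
derivative $2$ at $1/2$, so
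\[
\sqrt n\,\Hn(J_n)=\sqrt n\,\big\{\log\Sn(L_n)-\log\Sn(U_n)\big\}\to4z\sigma(m).
\]

Finally, (\ref{eq: relative}) holds for all intervals at once, so it applies to $J_n$. For each
$\varepsilon\in(0,1)$, w.h.p.,
\[
\frac{\sqrt n\,\Hn(J_n)-\varepsilon}{1+\varepsilon}\le\sqrt n\,\Lambda(J_n)\le
\frac{\sqrt n\,\Hn(J_n)+\varepsilon}{1-\varepsilon}.
\]
Hence $\sqrt n\,\Lambda(J_n)\to4z\sigma(m)$. Since $f/S$ is continuous at $m$, we also have
$\Lambda(J_n)=\int_{L_n}^{U_n}f/S\sim2f(m)(U_n-L_n)$. Therefore
$\sqrt n\,(U_n-L_n)/(2z)\to\sigma(m)/f(m)=\sqrt{V(m)}$. \qed

\section{Impact of transforming the survival curve} \label{sec: transformations}

Let $g$ be continuously differentiable on $(0,1)$ with $g'$ nowhere zero, and suppose that
\begin{equation} \label{eq: g condition}
\frac{|\psi(x)|}{\min(x,1-x)}\to\infty\quad\text{as } x\to0 \text{ and as } x\to1.
\end{equation}
This holds for the log transformation, where $\psi(x)=x\log(2x)$, and for the log-minus-log
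transformation, where $\psi(x)=x\log x\cdot\log(-\log_2x)$.

Wherever $\Sn(t)>0$, we have
\[
\sqrt{W_n(t)}\le\sum_{t_i\le t}\frac1{n_i-1}\le\prod_{t_i\le t}\Big(1+\frac1{n_i-1}\Big)-1
=\frac1{\Sn(t)}-1.
\]
Together with $W_n\le1$, this gives $s_n\le\min(\Sn,1-\Sn)$. By (\ref{eq: g condition}), there is
then a fixed $c\in(0,1/2)$ such that $\Sn(t)\in[c,1-c]$ at every time $t$ in the set
(\ref{eq: bc g}).

The function $\rho(x)=(x-1/2)/\psi(x)$, with $\rho(1/2)=1$, is positive and continuous on
$(0,1)$, and so is bounded on $[c,1-c]$. Put $\tilde s_n=\rho(\Sn)\,s_n$ where $\Sn\in[c,1-c]$,
and $\tilde s_n=0$ elsewhere. Then (\ref{eq: bc g}) is exactly (\ref{eq: bc}) with $\tilde s_n$
in place of $s_n$. The function $\tilde s_n$ is a right-continuous step function, and
$\sup\tilde s_n\to0$ by Lemma \ref{lem: tail}. By Lemma \ref{lem: cells}, the values and left
limits of $\sqrt n\,\tilde s_n$ tend to $\sigma(m)$ along any random times tending to $m$. These
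are the only properties of $s_n$ used in Section \ref{sec: proof}, so that proof applies
unchanged. \qed

\end{document}
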